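# Existence of right generalized projections onto convex sets and cones in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized projection used in extragradient methods minimizes the Lyapunov functional in its first variable. We determine the uniformly smooth Banach spaces in which this functional can be minimized in its second variable. A minimizer always exists on nonempty closed convex sets if and only if the normalized duality mapping is weakly sequentially continuous. It always exists on closed convex cones if and only if the space has Kalton's property (M). The first equivalence extends to Bregman distances on reflexive spaces whose kernel is finite and supercoercive and has a gradient that is uniformly continuous on bounded sets. For every such kernel on $L_p[0,1]$, $1<p<\infty$, $p\ne2$, each point of a dense open set has no right projection onto some weakly compact convex set.

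**Keywords:** generalized projection, right Bregman projection, duality mapping, property (M), Simons' inequality

**MSC 2020:** 41A65, 46B20, 47J25, 49J45

## 1 Introduction

Let $E$ be a uniformly smooth real Banach space with normalized duality mapping $J:E\to E^*$, and let $C\subset E$ be nonempty, closed and convex. The Lyapunov functional of $E$ is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

If $E$ is also strictly convex, then every $x\in E$ has a unique generalized projection

$$\Pi_C(x)=\operatorname*{argmin}_{y\in C}\phi(y,x);\tag{1.1}$$

see [1,2]. This mapping underlies many methods for variational inequalities and fixed point problems. For a monotone operator $A$ and a relatively nonexpansive mapping $S$, Jolaoso [3] studied the scheme

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\alpha_nAx_n),\\ z_n=J^{-1}(Jy_n-\alpha_n(Ay_n-Ax_n)),\\ x_{n+1}=J^{-1}\big(\beta_nJx_1+(1-\beta_n)(\delta_nJz_n+(1-\delta_n)JSz_n)\big).\end{cases}\tag{1.2}$$

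The definition of the projection printed in [3, (2.6)] has the variables in the opposite order. It describes the set of *right generalized projections*

$$R_C(x)=\operatorname*{argmin}_{y\in C}\phi(x,y).\tag{1.3}$$

The arguments in [3] show that (1.1) is intended. The printed formula nevertheless raises a basic question: *in which spaces does (1.3) always have a solution?* The function $\phi(x,\cdot)$ need not be convex, so reflexivity does not settle the matter.

Right projections have mostly been studied under hypotheses that restore convexity. In finite dimensions, Bauschke and Noll [4] and Bauschke, Combettes and Noll [5] used jointly convex Bregman distances, a class examined in [6]. In smooth, strictly convex and reflexive spaces, the work of Ibaraki and Takahashi [7] and Kohsaka and Takahashi [8] gives

$$R_C=J^{-1}\Pi_{JC}J\quad\text{whenever }JC\text{ is closed and convex}.\tag{1.4}$$

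Martín-Márquez, Reich and Sabach [9] developed the corresponding Bregman theory. Bauschke, Wang, Ye and Yuan [10] showed that, in finite dimensions, convexity of the dual image of $C$ is also necessary for uniqueness. However, convexity of $C$ does not imply convexity of $JC$, so (1.4) does not cover the feasible sets in (1.2). For these sets, the direct method gives existence when $J$ is weakly sequentially continuous. To our knowledge, the necessity of this condition has not been considered.

In this paper we prove the following for uniformly smooth $E$.

1. $R_C(x)\ne\emptyset$ for all $x$ and all nonempty closed convex $C$ if and only if $J$ is weakly sequentially continuous. For separable $E$, this means that $E$ embeds almost isometrically into $\ell_2$-sums of finite-dimensional spaces (Corollary 3.6).
2. $R_C(x)\neq\emptyset$ for all $x$ and all closed convex cones $C$ if and only if $E$ has Kalton's property (M) (Theorem 3.7).

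Both results come from criteria for an individual point $x$. The first one holds for all Bregman kernels satisfying Assumption 3.1 (Theorems 3.4 and 3.5). We also show that no kernel in this class restores existence in $L_p[0,1]$, $p\neq2$: the points that project onto every closed convex set always form a nowhere dense set (Theorem 3.9).

The main difficulty is to turn a failure of weak lower semicontinuity into a *convex* set without a minimizer, since taking a convex hull can create minimizers. We overcome it with Simons' inequality [11], a tool from the circle of ideas around James' weak compactness theorem.

## 2 Preliminaries

All spaces are real, convex sets are nonempty, and cones have vertex $0$. We write $\rightharpoonup$ for weak convergence and abbreviate "weakly sequentially lower semicontinuous" to *wlsc*. A limit of wlsc functions that is uniform on bounded sets is wlsc.

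A uniformly smooth space is reflexive, and $J=\nabla(\frac12\|\cdot\|^2)$ is uniformly continuous on its bounded subsets. In such a space we put

$$j(y)=Jy/\|y\|\quad(y\ne0),\qquad j(0)=0,\qquad \theta_x(y)=\langle x,j(y)\rangle .$$

Away from $0$, $j$ is the gradient of the norm. It is uniformly continuous on $\{y:\|y\|\ge\delta\}$ for each $\delta>0$.

**Definition 2.1.** [12,13] A Banach space has

(a) *property (M)* if $\limsup\|u+w_n\|=\limsup\|v+w_n\|$ whenever $\|u\|=\|v\|$ and $w_n\rightharpoonup0$;

(b) *property $(m_2)$* if $\limsup\|u+w_n\|^2=\|u\|^2+\limsup\|w_n\|^2$ for every $u$ whenever $w_n\rightharpoonup0$.

We use four published results.

**Lemma 2.2.** (Simons [11]) *Let $(f_N)$ be a uniformly bounded sequence of real functions on a set $\Delta$. Suppose that $\sum_N\lambda_Nf_N$ attains its infimum on $\Delta$ whenever $\lambda_N\ge0$ and $\sum_N\lambda_N=1$. Then*

$$\inf_{a\in\Delta}\liminf_{N\to\infty}f_N(a)\le\sup\Big\{\inf_\Delta f:\ f\in\operatorname{co}\{f_N:N\ge1\}\Big\}.$$

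**Lemma 2.3.** [13] *A separable reflexive space has property $(m_2)$ if and only if, for every $\varepsilon>0$, it is $(1+\varepsilon)$-isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces.*

**Lemma 2.4.** (See [14].) *A continuous convex function on a reflexive space is Fréchet differentiable on a dense set. If $h$ is such a function and its conjugate $h^*$ is Fréchet differentiable at $g$, then every minimizing sequence of $h-g$ converges in norm to $\nabla h^*(g)$.*

**Lemma 2.5.** [15] *A bijection between real affine planes that sends collinear points to collinear points is affine.*

The next lemma restates Definition 2.1 in terms of derivatives. We claim no novelty for it (compare [16] for part (i)), but include the proof.

**Lemma 2.6.** *Let $E$ be uniformly smooth.*

(i) *$E$ has property $(m_2)$ if and only if $J$ is weakly sequentially continuous.*

(ii) *$E$ has property (M) if and only if every $x\in E$ satisfies*

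$$\|y_n\|=1,\quad y_n\rightharpoonup y\quad\Longrightarrow\quad\limsup_{n\to\infty}\theta_x(y_n)\le\max\{\theta_x(y),0\}.\tag{2.1}$$

**Proof.** (i) By passing to subsequences, $(m_2)$ means that $\|u+w_n\|^2-\|w_n\|^2\to\|u\|^2$ whenever $w_n\rightharpoonup0$. If $J$ is weakly sequentially continuous, this follows by dominated convergence from

$$\|u+w_n\|^2-\|w_n\|^2=2\int_0^1\langle u,J(tu+w_n)\rangle\,dt .$$

Conversely, $(m_2)$ and convexity give, for $t>0$,

$$2t\limsup_n\langle x,J(u+w_n)\rangle\le\|u+tx\|^2-\|u\|^2 .$$

Dividing by $t$, letting $t\downarrow0$ and using both $x$ and $-x$, we obtain $J(u+w_n)\rightharpoonup Ju$.

(ii) For $w_n\rightharpoonup0$ and a free ultrafilter $\mathcal U$, let $\tau(z)=\lim_{\mathcal U}\|z+w_n\|$. Property (M) means that every such convex function $\tau$ depends only on $\|z\|$. If $\tau(0)=0$, then $\tau$ is the norm. Otherwise

$$\tau(z)\ge\max\{\|z\|,\tau(0)-\|z\|\}\ge\tau(0)/2>0,$$

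and the uniform continuity of $j$ shows that $\tau$ is Fréchet differentiable, with

$$\langle x,\nabla\tau(z)\rangle=\lim_{\mathcal U}\theta_x(z+w_n).\tag{2.2}$$

Assume (M), and let $y_n,y$ be as in (2.1). We may suppose that $\theta_x(y_n)$ converges. Take $w_n=y_n-y$. If $\tau(0)=0$, a subsequence of $(y_n)$ converges in norm, and (2.1) is clear. Otherwise $\lim\theta_x(y_n)=\langle x,g\rangle$, where $g=\nabla\tau(y)$ and $\|g\|\le1$. By convexity, $\tau$ is a nondecreasing function of the norm. Thus $g=0$ if $y=0$. If $y\ne0$, then $\langle v,j(y)\rangle<0$ implies $\langle v,g\rangle\le0$, so $g=sj(y)$ with $0\le s\le1$. In both cases (2.1) follows.

Conversely, assume (2.1) for all $x$, and let $\tau(0)>0$. Then $E$ is infinite-dimensional. Fix $z\ne0$ and $x\in\ker j(z)$. Choose a subsequence along which $\|z+w_n\|$ and $\theta_x(z+w_n)$ tend to their $\mathcal U$-limits. Applying (2.1) to the normalized vectors and to $\pm x$, we obtain $\langle x,\nabla\tau(z)\rangle=0$ from (2.2). Hence $\tau$ is constant along differentiable curves in spheres centred at $0$. Any two points of such a sphere are joined by such a curve, so (M) holds. $\square$

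## 3 Main results

We work with the following class of kernels.

**Assumption 3.1.**

(A1) $E$ is a reflexive Banach space.

(A2) $h:E\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla h$ is uniformly continuous on bounded sets.

(A3) $h(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.

Define

$$D(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle,\qquad R^h_C(x)=\operatorname*{argmin}_{y\in C}D(x,y),$$

$$W_h=\{x\in E:\ R^h_C(x)\ne\emptyset\text{ for every closed convex }C\subset E\}.$$

If $E$ is uniformly smooth, then $h=\|\cdot\|^2$ satisfies Assumption 3.1, and in this case $D=\phi$ and $R^h_C=R_C$.

By (A2), $\nabla h$ and $h$ are bounded on bounded sets. So is $h^*(\nabla h(y))=\langle y,\nabla h(y)\rangle-h(y)$. We have

$$D(x,y)=h(x)+h^*(\nabla h(y))-\langle x,\nabla h(y)\rangle,\tag{3.1}$$

and therefore

$$\lim_{t\to\infty}\frac{D(tx,y)-h(tx)}{t}=-\langle x,\nabla h(y)\rangle\quad\text{uniformly for bounded }y.\tag{3.2}$$

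**Lemma 3.2.** *Let Assumption 3.1 hold and let $x,v\in E$.*

(i) *$D(x,\cdot)$ is nonnegative and uniformly continuous on bounded sets, and $D(x,y)\to\infty$ as $\|y\|\to\infty$.*

(ii) *The function $s\mapsto D(x,x+sv)$ is nondecreasing on $[0,\infty)$, and*

$$h(x+2v)-2h(x+v)+h(x)=2\int_1^2D(x,x+sv)\,\frac{ds}{s^2}.\tag{3.3}$$

**Proof.** (i) Only the last assertion needs an argument. With $r=\|x\|+1$, we have $h^*(g)\ge r\|g\|-\sup_{\|z\|\le r}h(z)$. By (3.1), $D(x,y)-\|\nabla h(y)\|$ is bounded below. Moreover, $\|\nabla h(y)\|\ge(h(y)-h(0))/\|y\|\to\infty$.

(ii) Put $\psi(s)=h(x+sv)$. Then

$$D(x,x+sv)=\int_0^s(\psi'(s)-\psi'(t))\,dt=s^2\frac{d}{ds}\,\frac{\psi(s)-\psi(0)}{s}.$$

The first expression is nondecreasing because $\psi'$ is. Integrating the second gives (3.3). $\square$

The next lemma supplies the convex sets used in both necessity proofs.

**Lemma 3.3.** *Let $E$ be a Banach space, and let $G:E\to\mathbb R$ be norm lower semicontinuous and bounded on bounded sets. Suppose that $v_n\rightharpoonup v$ and $\limsup G(v_n)<G(v)$. Put $K_0=\overline{\operatorname{co}}\{v_n:n\ge1\}$. Then there is a weakly compact convex set $L\subset K_0\times\mathbb R$ such that*

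$$G(u)>s\ \text{ for all }(u,s)\in L,\qquad\inf_{(u,s)\in L}\big(G(u)-s\big)=0.\tag{3.4}$$

**Proof.** Put $v_0=v$, which belongs to $K_0$. Let

$$\Delta=\Big\{(a_n)_{n\ge0}:\ a_n\ge0,\ \sum_{n\ge0}a_n=1\Big\},\qquad Ta=\sum_{n\ge0}a_nv_n\in K_0 .$$

Choose $\mu,\nu$ with $\limsup G(v_n)<\mu<\nu<G(v)$. Since $\|Ta-v\|\le(1-a_0)\sup_n\|v_n-v\|$, there is $\eta>0$ such that $G(Ta)\ge\nu$ whenever $1-a_0\le\eta$. Choose $M>0$ with $\inf_{K_0}G+M\eta\ge\nu$, and set

$$f_N(a)=G(Ta)+M\sum_{n=1}^Na_n .$$

These functions are uniformly bounded on $\Delta$. By the choice of $\eta$ and $M$,

$$\lim_{N\to\infty}f_N(a)=G(Ta)+M(1-a_0)\ge\nu\qquad(a\in\Delta).$$

On the other hand, a finite convex combination of the $f_N$ takes the value $G(v_n)$ at the $n$-th unit vector for all large $n$. Its infimum is therefore at most $\mu$.

Thus the conclusion of Lemma 2.2 fails. Consequently, some countable convex combination $f=\sum\lambda_Nf_N$ does not attain its infimum $m$. It has the form

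$$f(a)=G(Ta)+\sum_{n\ge0}\varepsilon_na_n,\qquad\varepsilon_0=0,\qquad\varepsilon_n=M\sum_{N\ge n}\lambda_N\quad(n\geq1).$$

Put $\xi_n=(v_n,m-\varepsilon_n)$ and $L=\{\sum_{n\ge0}a_n\xi_n:a\in\Delta\}$. If $(u,s)\in L$ corresponds to $a$, then $G(u)-s=f(a)-m$. This proves (3.4).

Finally, $\xi_n\rightharpoonup\xi_0$ because $\varepsilon_n\to0$. Hence the affine map $(a_n)_{n\ge1}\mapsto\xi_0+\sum_{n\ge1}a_n(\xi_n-\xi_0)$ is weak\*-to-weak continuous on $\ell_1=c_0^*$. It sends the positive part of the unit ball onto $L$, so $L$ is convex and weakly compact. $\square$

We now characterize existence at an individual point.

**Theorem 3.4.** *Let Assumption 3.1 hold. For $x\in E$, the following are equivalent:*

(a) *$x\in W_h$;*

(b) *$R^h_C(x)\ne\emptyset$ for every weakly compact convex set $C$;*

(c) *$D(x,\cdot)$ is wlsc.*

**Proof.** Clearly (a) implies (b). By Lemma 3.2(i), minimizing sequences are bounded, so (c) implies (a) by reflexivity.

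Suppose that (c) fails, and put $F(u)=D(x,x+u)$. There are $\lambda>0$ and $v_n\rightharpoonup v$ with $F(v_n)\le\lambda<F(v)$. By Lemma 3.2, $B=\{F\le\lambda\}$ is a closed bounded neighbourhood of $0$ and is star-shaped about $0$. Its Minkowski functional

$$\rho(u)=\inf\{t>0:u\in tB\}$$

is positively homogeneous and lies between two positive multiples of the norm. Also $\{\rho\le t\}=tB$ for $t>0$, so $\rho$ is norm lower semicontinuous and $\rho(v_n)\le1<\rho(v)$.

Since $v\ne0$, a tail of $(v_n)$ lies in a closed half-space that does not contain $0$. After discarding finitely many terms, we therefore have $\rho\ge2c$ on $K_0=\overline{\operatorname{co}}\{v_n\}$ for some $c>0$. Apply Lemma 3.3 with $G=\rho$, and put

$$K=\{u/s:\ (u,s)\in L,\ s\ge c\}.$$

The perspective map $(u,s)\mapsto u/s$ is weakly continuous on $\{s\geq c\}$ and preserves convexity. Hence $K$ is weakly compact and convex.

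Every pair in $L$ with $\rho(u)-s\le c$ satisfies $s\ge c$. It follows from (3.4) that $K\ne\emptyset$, that $\rho>1$ on $K$, and that $\rho(w_k)\to1$ for some $w_k\in K$. Thus $F>\lambda$ on $K$. However, $F(w_k/\rho(w_k))\le\lambda$ and $\|w_k-w_k/\rho(w_k)\|\to0$, so $F(w_k)\to\lambda$ by uniform continuity. Therefore $R^h_{x+K}(x)=\emptyset$, and (b) fails. $\square$

**Theorem 3.5.** *Under Assumption 3.1, $W_h$ is closed and, if nonempty, convex. Moreover, $W_h=E$ if and only if $\nabla h$ is weakly sequentially continuous.*

**Proof.** By (3.1), the function $D(x,\cdot)-h(x)$ depends affinely on $x$. The dependence is continuous for uniform convergence on bounded sets. The first assertion follows from Theorem 3.4.

If $\nabla h$ is weakly sequentially continuous, then (3.1) is wlsc in $y$, because $h^*$ is wlsc. Hence $W_h=E$. Conversely, let $W_h=E$. By Theorem 3.4 and (3.2), $-\langle x,\nabla h(\cdot)\rangle$ is wlsc for every $x$. Using both $x$ and $-x$ gives the required continuity. $\square$

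**Corollary 3.6.** *Let $E$ be uniformly smooth. A point $x$ satisfies $R_C(x)\ne\emptyset$ for all closed convex $C$ if and only if $y\mapsto\langle x,Jy\rangle$ is weakly sequentially continuous. Furthermore, the following are equivalent:*

(a) *$R_C(x)\ne\emptyset$ for all $x\in E$ and all closed convex $C$;*

(b) *$J$ is weakly sequentially continuous;*

(c) *$E$ has property $(m_2)$.*

*If $E$ is separable, these conditions hold if and only if, for every $\varepsilon>0$, $E$ is $(1+\varepsilon)$-isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces.*

**Proof.** Take $h=\|\cdot\|^2$. Since $\phi(tx,ty)=t^2\phi(x,y)$, the relation $x\in W_h$ implies $tx\in W_h$ for all real $t\ne0$. Then Theorem 3.4 and (3.2) show that both functions $\pm\langle x,J\cdot\rangle$ are wlsc. The converse follows from Theorem 3.4 because the norm is wlsc. The remaining statements follow from Lemmas 2.6(i) and 2.3. $\square$

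We next consider cones. Rescaling does not change a cone, so we replace the Minkowski functional by a function that measures displacement in the direction of $x$.

**Theorem 3.7.** *Let $E$ be uniformly smooth. A point $x$ satisfies $R_P(x)\ne\emptyset$ for every closed convex cone $P$ if and only if it satisfies (2.1). In particular, this holds for all $x\in E$ if and only if $E$ has property (M).*

**Proof.** Both conditions hold for $x=0$, so by homogeneity we may assume $\|x\|=1$. Write $\theta=\theta_x$. For a closed convex cone $P$, let $\sigma=\sup_P\theta\ge0$. We have

$$\phi(x,y)=1-\sigma^2+(\|y\|-\sigma)^2+2\|y\|(\sigma-\theta(y)).$$

Since $\theta$ is constant on open rays, it follows that

$$R_P(x)\ne\emptyset\iff\theta\text{ attains its supremum on }P.\tag{3.5}$$

Assume (2.1). If $\sigma=0$, the supremum is attained at $0$. If $\sigma>0$, take a weakly convergent maximizing sequence of unit vectors in $P$. Its limit $y$ lies in $P$, and (2.1) gives $\theta(y)=\sigma$.

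Now suppose that (2.1) fails. There are unit vectors $y_n\rightharpoonup y$ and numbers $\lambda,\lambda'$ such that

$$\max\{\theta(y),0\}<\lambda<\lambda'\le\theta(y_n)\le1 .$$

Let $G(u)$ be the smallest minimizer of the coercive convex function $t\mapsto\|u+tx\|-\lambda t$ on $\mathbb R$. Comparison with $t=0$ gives $|G(u)|\le2\|u\|/(1-\lambda)$. If $u_k\to u$, every cluster point of $(G(u_k))$ is a minimizer for $u$. Hence $G$ is norm lower semicontinuous. Also,

$$G(u+sx)=G(u)-s,\qquad G(0)=0,\qquad G(u)>0\iff\theta(u)<\lambda\quad(u\ne0).\tag{3.6}$$

The equivalence holds because the derivative at $t=0$ is $\theta(u)-\lambda$.

By (3.6), $G(y)\ge0$. By the uniform continuity of $j$, there is $s_0\in(0,1)$ with $\theta(y_n-s_0x)\ge\lambda$ for all $n$. Hence $G(y_n)\le-s_0$. Lemma 3.3 now provides a set $L$. Put

$$K=\{u+sx:(u,s)\in L\}.$$

This set is weakly compact and convex, $G>0$ on $K$, and $\inf_KG=0$. In particular $0\notin K$, so $K$ is bounded away from $0$ and $P=[0,\infty)K$ is a closed convex cone. By (3.6), $\theta<\lambda$ on $P$.

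Choose $w_k\in K$ with $G(w_k)\to0$. For large $k$, the vector $w_k+G(w_k)x$ is nonzero and $G$ vanishes at it. Thus $\theta(w_k+G(w_k)x)\ge\lambda$, and uniform continuity gives $\theta(w_k)\to\lambda$. By (3.5), $R_P(x)=\emptyset$.

The last assertion of the theorem follows from Lemma 2.6(ii). $\square$

One may try to recover existence by changing the norm or the kernel. The following inequality limits this possibility.

**Lemma 3.8.** *Let Assumption 3.1 hold. If $2y-z\in W_h$ and $u_n\rightharpoonup0$, then*

$$\limsup_{n\to\infty}\Big(2\big[h(y+u_n)-h(y)\big]-\big[h(z+2u_n)-h(z)\big]\Big)\le0 .$$

**Proof.** Put $x=2y-z$. By Theorem 3.4 and Fatou's lemma, the right-hand side of (3.3) is wlsc in $v$. Apply this to $z-y+u_n\rightharpoonup z-y$. $\square$

**Theorem 3.9.** *Let $1<p,q<\infty$ and $p\ne q$, and suppose that $E$ contains an isomorphic copy of $\ell_p(\ell_q)$. Then $W_h$ is closed and nowhere dense whenever Assumption 3.1 holds. In particular, this is true for $E=L_p[0,1]$, $p\ne2$.*

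**Proof.** The set $W_h$ is closed by Theorem 3.5. Suppose that it contains the closed ball with centre $x_0$ and radius $3r>0$.

By (A3), $h^*$ is finite and continuous. Lemma 2.4 therefore provides $y_0\in E$ such that the function $f(v)=D(y_0+v,y_0)$ satisfies

$$m(s):=\inf_{\|v\|\ge s}f(v)>0\qquad(s>0).$$

Put $z_0=2y_0-x_0$ and $g(w)=D(z_0+w,z_0)$. If $\|v\|,\|w\|\le r$, then $2(y_0+v)-(z_0+w)\in W_h$. Linear functionals tend to zero along weakly null sequences, so Lemma 3.8 gives

$$\limsup_{n\to\infty}\Big(2\big[f(v+u_n)-f(v)\big]-\big[g(w+2u_n)-g(w)\big]\Big)\le0\tag{3.7}$$

for all such $v,w$ and all $u_n\rightharpoonup0$.

By hypothesis, there are vectors $e_{i,n}\in E$ and $c\ge1$ such that the norm of each finite sum $\sum a_{i,n}e_{i,n}$ is within a factor $c$ of

$$\Big(\sum_i\Big(\sum_n|a_{i,n}|^q\Big)^{p/q}\Big)^{1/p}.$$

For each $i$, we have $e_{i,n}\rightharpoonup0$ as $n\to\infty$. Let $\alpha=\max\{1/p,1/q\}$ and $\beta=\min\{1/p,1/q\}$. Fix $k\in\mathbb N$ and put $t=rk^{-\alpha}/(2c)$.

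We construct a $k\times k$ matrix with entries $u_{il}=te_{i,n(i,l)}$, where the indices $n(i,l)$ are distinct. Its row sums have norm within a factor $c$ of $tk^{1/q}$, and its column sums have norm within a factor $c$ of $tk^{1/p}$. Call the rows or columns with exponent $\alpha$ *long lines*, and the others *short lines*. Every entry lies on one line of each kind, and every partial sum along a line has norm at most $r/2$.

Choose the entries one at a time. At position $(i,l)$, let $v$ be the sum of the entries already chosen on its long line. Let $w$ be twice the sum of those already chosen on its short line. By (3.7), we can take $n(i,l)$ larger than all previous indices and such that

$$2\big[f(v+u_{il})-f(v)\big]\le g(w+2u_{il})-g(w)+k^{-2}.$$

Add these $k^2$ inequalities. The left-hand sides telescope along the long lines and the right-hand sides along the short lines, with $f(0)=g(0)=0$. Each long sum has norm at least $r/(2c^2)$, and twice each short sum has norm at most $rk^{\beta-\alpha}$. After division by $k$, we obtain

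$$2\,m\Big(\frac{r}{2c^2}\Big)\le\sup_{\|w\|\le rk^{\beta-\alpha}}g(w)+\frac1k .$$

The right-hand side tends to $0$ as $k\to\infty$, a contradiction.

Finally, by Khintchine's inequality, normalized Rademacher systems on a sequence of disjoint intervals span a copy of $\ell_p(\ell_2)$ in $L_p[0,1]$. $\square$

We finish with uniqueness, which is more elementary. In finite dimensions, the following statement is closely related to [6,10].

**Proposition 3.10.** *Let Assumption 3.1 hold and let $\dim E\ge2$. Then $R^h_C(x)$ is a singleton for every $x$ and every closed segment $C$ if and only if $h$ is a continuous affine function plus the square of an equivalent Hilbert norm. For $h=\|\cdot\|^2$, this means that $E$ is a Hilbert space.*

**Proof.** For a kernel of the stated form, $R^h_C$ is a Hilbert space metric projection.

Conversely, assume uniqueness. Subtracting an affine function, we may suppose $h(0)=0$ and $\nabla h(0)=0$. If $h$ were affine on a nontrivial segment $[y_0,y_1]$, then $D(y_0,\cdot)$ would vanish there. Hence $h$ is strictly convex.

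Each $F=D(x,\cdot)$ is quasiconvex. Otherwise $F$ exceeds $\lambda=\max\{F(y_0),F(y_1)\}$ somewhere on a segment $[y_0,y_1]$. The closure of a component of $\{F>\lambda\}$ in that segment then has both of its endpoints as minimizers.

By (3.2), the functions $\pm\langle x,\nabla h(\cdot)\rangle$ are quasiconvex for every $x$. Separation gives $\nabla h([y_0,y_1])\subset[\nabla h(y_0),\nabla h(y_1)]$. Let $Y$ be a two-dimensional subspace. The gradient of $h|_Y$ is a bijection onto $Y^*$ by strict convexity and (A3), and it preserves collinearity. By Lemma 2.5 it is linear. Thus $\sqrt h$ is a Euclidean norm on every such $Y$, and hence an inner product norm on $E$. Continuity of $h$ and (A3) make it equivalent to the original norm. $\square$

## 4 Examples

Throughout this section, $1<p<\infty$ and $p\ne2$. When $p<2$, all the spaces below are 2-uniformly convex and uniformly smooth, as in [3].

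**Example 4.1.** Let $E=\ell_p$, with coordinates indexed from $0$. For $w_n\rightharpoonup0$ we have $\limsup\|u+w_n\|^p=\|u\|^p+\limsup\|w_n\|^p$. Thus $E$ has property (M), and right generalized projections onto closed convex cones exist. However, for $x\ne0$,

$$\langle x,J(x+e_n)\rangle\to(\|x\|^p+1)^{(2-p)/p}\|x\|^p\ne\langle x,Jx\rangle .$$

By Corollary 3.6, only the origin has a right generalized projection onto every closed convex set.

For an explicit instance, take

$$x=\frac{2}{2-p}\,e_0,\qquad C=\Big\{y:\ y_0=1,\ \sum_{n\ge1}\Big(1+\frac1n\Big)|y_n|^p\le1\Big\}.$$

On $C$, the number $r=\|y\|$ ranges over $[1,2^{1/p})$, and

$$\phi(x,y)=\|x\|^2-\frac{4}{2-p}\,r^{2-p}+r^2 .$$

The derivative in $r$ is $2r^{1-p}(r^p-2)<0$, so $R_C(x)=\emptyset$. With $A=0$ and $x_1=x$, the first step of (1.2) is therefore undefined if the projection is read as (1.3).

Here a change of kernel restores existence. The function $h(y)=\sum|y_n|^p$ satisfies Assumption 3.1 and has a weakly sequentially continuous gradient, so $W_h=\ell_p$.

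**Example 4.2.** In $E=L_p[0,1]$, existence fails even on a closed linear subspace. Take $x=\mathbf 1$, so that

$$\theta(y)=\|y\|^{1-p}\int_0^1|y|^{p-1}\operatorname{sgn}y\qquad(y\ne0).$$

Let $\sigma$ be the supremum of $\theta$ over the functions of mean zero. The function equal to $2$ on $[0,\frac13]$ and to $-1$ elsewhere has $\theta\ne0$. Since $\theta$ is odd, $\sigma>0$.

Choose independent mean-zero functions $\xi_n\in L_p$ with atomless distributions and $\theta(\xi_n)\to\sigma$. This is possible because $\theta$ depends only on the distribution and is continuous away from $0$, so small independent centred uniform variables can be added to a maximizing sequence. Let $Y$ be the closed linear span of the $\xi_n$. Then $\sup_Y\theta=\sigma$. The $\xi_n$ form a basic sequence, so each nonzero $y\in Y$ is a sum $\sum a_n\xi_n$ with some $a_n\ne0$. By independence, $y$ has an atomless distribution.

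Suppose that $y\in Y$, $\|y\|=1$ and $\theta(y)=\sigma$. Choose $\delta>0$ such that $\Omega=\{|y|>\delta\}$ has positive measure. For every bounded mean-zero function $w$ supported in $\Omega$, differentiating $\theta(y+tw)$ at $t=0$ gives

$$\int_\Omega|y|^{p-2}(1-\sigma y)\,w=0 .$$

Hence $|y|^{p-2}(1-\sigma y)$ is constant almost everywhere on $\Omega$. The function $t\mapsto|t|^{p-2}(1-\sigma t)$ is analytic and nonconstant on each open half-line, so its level sets are countable. The distribution of $y$ then has an atom, a contradiction.

By (3.5), $R_Y(\mathbf 1)=\emptyset$. In the space $\mathbb R\mathbf 1\oplus Y$ with the $L_p$ norm, the same example concerns a closed hyperplane.

**Example 4.3.** The uniformly smooth space $E=(\sum_{n\geq1}\ell_p^n)_{\ell_2}$ has property $(m_2)$, because a weakly null sequence tends to zero in each summand. Every point therefore has a right generalized projection onto every closed convex set, although $E$ is not isomorphic to a Hilbert space. By Proposition 3.10, uniqueness fails on some segment.

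**Remark 4.4.** We compare these results with the closest earlier work.

1. Formula (1.4) and its Bregman versions [7–10] give sufficient conditions on the dual image of $C$. Theorems 3.4 and 3.7 impose no condition on that image and are equivalences. Their new content is necessity, since sufficiency is the direct method.
2. Opial [17] showed that $L_p$ over an interval, $p\ne2$, has no weakly continuous duality mapping. Kalton [12] showed that it has no equivalent norm with property (M), and the comparison of $\ell_p$-sums with $\ell_q$-sums in Theorem 3.9 is in the spirit of that work. Theorems 3.5 and 3.9 exclude a weakly sequentially continuous gradient for every kernel in Assumption 3.1, including nonhomogeneous ones. They also exclude the weaker possibility that $D(x,\cdot)$ is wlsc for all $x$ in some ball.
3. Martín and Rao [18] studied the analogous problem of convex sets without farthest points. There the function being optimized is convex, whereas $D(x,\cdot)$ is in general neither convex nor concave.

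## 5 Conclusion

In a uniformly smooth Banach space, right generalized projections always exist on closed convex cones exactly under property (M). They always exist on closed convex sets exactly under property $(m_2)$, and they are always unique on such sets exactly in Hilbert spaces. For $p\ne2$, a different Bregman kernel restores existence in $\ell_p$, while no kernel satisfying Assumption 3.1 does so in $L_p[0,1]$. The order of the variables in (1.1) is therefore essential for schemes such as (1.2) to be well defined on general convex feasible sets.
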